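# LOCAL SUBSPACE CORRECTION METHODS FOR NEARLY SINGULAR SYSTEMS AND THE COMPLEX CONSTANT RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the differential operators $G$ for which the nearly singular form $(Gu,Gv)_{L^2}+\epsilon(u,v)_{H^s}$ admits a local subspace correction method that converges uniformly in $\epsilon\in(0,1]$ and in the mesh size. The operator is homogeneous with constant coefficients, and the boundary conditions are natural. "Local" means that the subspaces are supported in balls of dyadic radii, with bounded overlap and bounded dimension on each level, as in a standard V-cycle. Such a method exists on every convex polyhedron, for some convergent conforming discretization, if and only if the symbol of $G$ has the same rank at all nonzero *complex* vectors. When the rank is constant, we construct a pointwise multilevel method of linear cost for finite elements of sufficiently high degree, on quasi-uniform simplicial meshes of any contractible Lipschitz polyhedron. When it is not, there is a cube on which every local decomposition of every convergent conforming discretization is unstable, even if the subspaces are adapted to $\epsilon$.

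*Keywords:* Nearly singular problems; subspace corrections; kernel decomposition; multigrid; constant rank.

AMS Subject Classification: 65N55, 65N30, 65F08, 35E20

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz polyhedron, and let
$$G=\sum_{|\alpha|=k}G_\alpha\partial^\alpha\neq0,\qquad G_\alpha\in\mathbb R^{m_1\times m},\quad k\ge1 .$$
We study iterative methods for the following problem: Find $u\in V_h$ such that
$$a(u,v):=(Gu,Gv)_0+\epsilon(u,v)_s=f(v),\qquad\forall\,v\in V_h. \tag{1.1}$$
Here $0<\epsilon\le1$, $s\ge0$ is an integer, and $(\cdot,\cdot)_s$ is the $H^s(\Omega)$ inner product. The space $V_h$ is a finite dimensional space of $\mathbb R^m$-valued fields, with no boundary condition imposed.

Lee, Wu, Xu and Zikatanov (Ref. 15) showed that subspace correction based on $V_h=\sum_iV_i$ converges uniformly in $\epsilon$ if the kernel $\mathcal N$ of the singular part satisfies
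$$\mathcal N=\sum_i(V_i\cap\mathcal N). \tag{A1}$$
Their abstract bound depends on the splitting. They obtained bounds that are also independent of the mesh for $G=\mathrm{grad}$, curl and div, and they named anisotropic diffusion and elasticity as further targets. This raises a general question. *For which operators $G$ can* (A1) *be realized stably by a local multilevel splitting?*

Three examples show what can go wrong. For $G=\partial_1$, kernel fields are constant along lines and cannot be localized. For the Cauchy–Riemann operator they cannot be localized either, although the operator is elliptic. Finally, consider
$$G(u_1,u_2)=(\partial_1+i\partial_2)u_1+\partial_3u_2 \tag{1.2}$$
as a real system in $\mathbb R^3$. Its symbol is onto at every nonzero real frequency, and it has many compactly supported kernel fields, just like the divergence. We shall see that it nevertheless has no stable local splitting on the unit cube.

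In all three examples the symbol $G(\zeta)=\sum G_\alpha\zeta^\alpha$ loses rank at some nonzero complex vector. One says that $G$ has *constant rank over $\mathbb C$* if this does not happen. Our main result, Theorem 2.1, states that this condition is necessary and sufficient for robust local methods to exist on all convex polyhedra. Necessity holds for every convergent conforming discretization. Sufficiency is proved for one family of smooth finite elements, whose degree is large and depends on $G$ and $s$.

Earlier work is of two kinds. For a fixed finite dimensional system, kernel conditions are studied in Refs. 15, 21 and 4; the last of these proves necessity and treats several penalties. Mesh independent results concern particular operators: curl and div (Refs. 2, 11 and 12), nearly incompressible elasticity (Ref. 20), and the divergence of symmetric matrices (Ref. 25). Lower bounds for particular smoothers in anisotropic diffusion appear in Refs. 24 and 14. Constant rank over $\mathbb C$ has been studied in analysis (Refs. 9 and 10), but we know of no earlier connection with iterative methods.

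Several of our tools are borrowed. Relaxation along potentials is due to Hiptmair (Ref. 11), and regular decompositions and auxiliary grids are used as in Refs. 12 and 23. Polynomial potentials for constant rank operators were found by Raiţă (Ref. 19). The finite elements are the supersplines of Refs. 1 and 13. Their cohomology is computed by the method of finite element systems (Ref. 7; see Ref. 6 for three dimensions). Deducing estimates for other operators from the de Rham complex is in the spirit of Ref. 3. The lower bound starts from the rank test for controllability of linear systems (Ref. 18).

Section 2 gives the definitions and the main theorem. Section 3 proves the lower bound. Section 4 contains an abstract convergence estimate, whose hypotheses are verified in Sec. 5 for all operators of constant rank over $\mathbb C$. Section 6 lists what remains open.

## 2. Notation and Preliminaries

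For an integer $\mu$, $\|\cdot\|_\mu$ is the norm of $H^\mu(\Omega)$. For $\mu<0$ this space is the dual of $H_0^{-\mu}(\Omega)$. We put $\|v\|_a^2=a(v,v)$. The notation $x\lesssim y$ means $x\le Cy$ with $C$ independent of $h$ and $\epsilon$.

Let $X=\{v\in H^s(\Omega)^m:Gv\in L^2\}$, with norm $\|v\|_s+\|Gv\|_0$. A family of finite dimensional spaces $V_h\subset X$, $h\to0$, is *consistent* if $\operatorname{dist}_X(v,V_h)\to0$ for every $v\in C^\infty(\bar\Omega)^m$.

### 2.1. *Local decompositions and subspace corrections*

A family of decompositions $V_h=\sum_{i=1}^IV_i$, which may depend on $\epsilon$, is *local* if there are constants $R$, $M$ and $D_0,D_1,\dots$, independent of $h$ and $\epsilon$, with the following properties.

**(L1)** Each $V_i$ has a level $\ell(i)\in\{0,1,\dots\}$ and a closed ball $B_i$ of radius $R2^{-\ell(i)}$ outside which its elements vanish. No point lies in more than $M$ balls of the same level.

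**(L2)** $\dim V_i\le D_{\ell(i)}$.

Multigrid with standard coarsening and point or vertex patch smoothers is local. Line smoothers and semi-coarsening are not.

Given forms $a^i$ on $V_i$, the subspace solvers $T_i:V_h\to V_i$ are defined by $a^i(T_iv,v_i)=a(v,v_i)$ for $v_i\in V_i$. The *parallel* method uses symmetric positive definite $a^i$, and its preconditioned operator is $T_{\rm par}=\sum_iT_i$. The *successive* method, Algorithm 4.1 of Ref. 15, has the error operator $E=(I-T_I)\cdots(I-T_1)$. For this method we assume, with a fixed $\omega\in(0,2)$, that
$$\|T_iv\|_a^2\le\omega\,a(T_iv,v),\qquad\forall\,v\in V_h. \tag{2.1}$$
Both methods are limited by the stability constant
$$K_0=\sup_{v\ne0}\ \inf_{\sum v_i=v}\ \frac{\sum_i\|v_i\|_a^2}{\|v\|_a^2}.$$
The following estimates are standard (cf. Ref. 22).

**Lemma 2.1.** *We have $K_0\le\operatorname{cond}(T_{\rm par})$. If (2.1) holds and $\|E\|_a<1$, then $K_0\le\frac{\omega}{2-\omega}(1-\|E\|_a)^{-2}$.*

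**Proof.** For the first bound, take $u=T_{\rm par}^{-1}v$ and $v_i=T_iu$. Then $\sum\|v_i\|_a^2\le\lambda_{\max}(T_{\rm par})\,a(v,u)$.

For the second, take $u_0=(I-E)^{-1}v$, $v_i=T_iu_{i-1}$ and $u_i=u_{i-1}-v_i$. Then $\sum v_i=v$. By (2.1), $\|u_{i-1}\|_a^2-\|u_i\|_a^2\ge(2/\omega-1)\|v_i\|_a^2$, and we sum over $i$. □

### 2.2. *Main result and examples*

**Theorem 2.1.** *For $G$ and $s$ as in (1.1), the following are equivalent.*

(i) *$G$ has constant rank over $\mathbb C$.*

(ii) *On every convex polyhedron there is a consistent family $V_h$ with local decompositions for which $K_0$ is bounded uniformly in $h$ and $\epsilon\in(0,1]$.*

(iii) *Statement* (ii) *holds with $K_0$ replaced by $\operatorname{cond}(T_{\rm par})$, for some subspace solvers.*

(iv) *Statement* (ii) *holds with the bound on $K_0$ replaced by $\sup_{h,\epsilon}\|E\|_a<1$, for some subspace solvers satisfying (2.1).*

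Lemma 2.1 shows that (iii) and (iv) each imply (ii). Corollary 3.1 will show that (ii) implies (i), and Theorem 5.1 that (i) implies (iii) and (iv).

Condition (i) holds for grad, curl, div, the Hessian, the symmetric gradient, the Saint-Venant operator, and div and div div on symmetric matrices (cf. Ref. 9, Sec. 2). It holds for the trace-free symmetric gradient exactly when $n\ge3$. It fails for a directional derivative, for the Laplacian, for the pair (div, curl), and for (1.2).

## 3. A Lower Bound When the Rank Is Not Constant

Let $r_G$ be the maximal rank of $G(\zeta)$ on $\mathbb C^n$. It is attained at a real vector, because a minor that vanishes on $\mathbb R^n$ vanishes identically. In this section we assume one of the following.

**(a)** The rank is not constant on $\mathbb R^n\setminus\{0\}$, and $\Omega$ is any Lipschitz polyhedron.

**(b)** The rank is constant on $\mathbb R^n\setminus\{0\}$ but drops at some $\zeta\in\mathbb C^n\setminus\{0\}$. The polyhedron $\Omega$ is convex and has a facet $\Gamma$ whose normal lies in $\operatorname{span}\{\operatorname{Re}\zeta,\operatorname{Im}\zeta\}$.

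If $G$ does not have constant rank over $\mathbb C$, then (a) or (b) holds for a suitably rotated cube. When $n=2$, one of them holds for every convex polygon.

We fix real unit vectors $\xi,\nu$ and a vector $\zeta$ with $\operatorname{rank}G(\zeta)<r_G=\operatorname{rank}G(\nu)$, as follows.

In case (a), let $\xi$ be a direction where the rank drops, let $\zeta=i\xi$, and let $\nu$ be any direction of maximal rank. Put $\Sigma=\partial\Omega$.

In case (b), $\zeta$ is not a multiple of a real vector. Let $\nu$ be the outer normal of $\Gamma$, and choose $\xi\perp\nu$ in the plane spanned by $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. After rescaling $\zeta$ and possibly changing the sign of $\xi$, we have $\zeta=i\xi+\eta\nu$ with $\operatorname{Re}\eta>0$. Place the origin on $\Gamma$, and let $\Sigma$ be the union of the other closed facets.

**Lemma 3.1.** *There are polynomial row vectors $c(\tau)$ and $y(\tau)$, an integer $e\ge1$, and $w\in\mathbb C^m$ such that*
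$$c(\tau)G(\zeta+\tau\nu)=\tau^ey(\tau),\qquad G(\zeta)w=0,\qquad y(0)w=1. \tag{3.1}$$

**Proof.** The leading coefficient of $G(\zeta+\tau\nu)$ is $G(\nu)$, so its rank over $\mathbb C(\tau)$ is $r_G$. Write its Smith form as $U(\tau)\Delta(\tau)W(\tau)$, with $U$ and $W$ unimodular. Since the rank drops at $\tau=0$, the last nonzero diagonal entry of $\Delta$ is $\tau^e\pi(\tau)$ with $e\ge1$ and $\pi(0)\neq0$. Let $c$ be row $r_G$ of $U^{-1}$, let $y$ be row $r_G$ of $\pi W$, and let $w$ be column $r_G$ of $(\pi(0)W(0))^{-1}$. □

Next we construct kernel fields, together with functionals that detect them but annihilate local kernel fields away from $\Sigma$. Dots denote bilinear products, and hidden constants are independent of $\lambda$.

**Lemma 3.2.** *There are $\rho_0\in(0,1]$, an infinite set $\mathcal Z\subset[1,\infty)$, and smooth complex fields $f_\lambda,F_\lambda$, $\lambda\in\mathcal Z$, such that $\Phi_\lambda(v)=\int_\Omega\partial_\xi^sv\cdot F_\lambda\,dx$ satisfies*
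$$Gf_\lambda=0,\qquad\|f_\lambda\|_s\lesssim1,\qquad|\Phi_\lambda(f_\lambda)|\gtrsim1, \tag{3.2}$$
$$\sum_{\lambda\in\mathcal Z}|\Phi_\lambda(v)|^2\lesssim\|v\|_s^2,\qquad\forall\,v\in X, \tag{3.3}$$
$$\int_{\{x\in\Omega:\ \operatorname{dist}(x,\Sigma)\le\rho\}}|F_\lambda|^2\,dx\lesssim\rho,\qquad0<\rho\le\rho_0. \tag{3.4}$$
*Moreover, if $v\in X$ vanishes outside a closed ball $B$ of radius $\rho\le1$ that does not meet $\Sigma$, then*
$$|\Phi_\lambda(v)|\le C_\lambda\,\rho\,|B\cap\Omega|^{1/2}\|Gv\|_0. \tag{3.5}$$

**Proof.** In case (a), let $\theta\equiv1$ and $n_\lambda=1$. In case (b), take $\theta\in C_c^\infty(-2,-1)$ with integral one, and let $n_\lambda=\lambda^{1/2}$. Write $\mathsf D=-d/dt$. Choose $\Theta$ with $\mathsf D^e\Theta=\theta$, vanishing for $t\ge-1$ in case (b). With $Y=y(\mathsf D)^T\theta$, define
$$f_\lambda=n_\lambda\lambda^{-s}e^{\lambda\zeta\cdot x}w,\qquad F_\lambda=n_\lambda e^{-\lambda\zeta\cdot x}\,Y(\lambda\nu\cdot x),$$
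$$g_\lambda=n_\lambda\lambda^{-k}e^{-\lambda\zeta\cdot x}\,\big(c(\mathsf D)^T\Theta\big)(\lambda\nu\cdot x).$$
On functions $e^{-\lambda\zeta\cdot x}\varphi(\lambda\nu\cdot x)$, the operator $-\nabla$ acts as $\lambda(\zeta+\nu\mathsf D)$ on $\varphi$. Hence (3.1) gives $Gf_\lambda=0$ and
$$G(-\nabla)^Tg_\lambda=F_\lambda. \tag{3.6}$$

In case (a), $|e^{\lambda\zeta\cdot x}|=1$. In case (b), $|e^{\lambda\zeta\cdot x}|=e^{\lambda\operatorname{Re}\eta\,\nu\cdot x}$ and $\nu\cdot x<0$ in $\Omega$. So $\|f_\lambda\|_s\lesssim1$ in both cases. Since $\zeta\cdot\xi=i$,
$$\Phi_\lambda(f_\lambda)=i^sn_\lambda^2\int_\Omega w\cdot Y(\lambda\nu\cdot x)\,dx .$$
In case (a) this equals $i^s|\Omega|$. In case (b) it tends to $i^s|\Gamma|$ as $\lambda\to\infty$, because $\int w\cdot Y\,dt=1$ and the areas of the sections $\Omega\cap\{\nu\cdot x=t\}$ tend to $|\Gamma|$ as $t\uparrow0$. This proves (3.2) for large $\lambda$.

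Enclose $\Omega$ in a cube of side $H$ with one edge parallel to $\xi$, and let $\mathcal Z$ consist of the sufficiently large multiples of $2\pi/H$. Each $F_\lambda$ is $e^{-i\lambda\xi\cdot x}$ times a function that is constant in the direction $\xi$. The $F_\lambda$ are therefore orthogonal on the cube, and their norms are bounded. Bessel's inequality gives (3.3).

Estimate (3.4) is clear in case (a). In case (b), $|F_\lambda|^2\lesssim\lambda$, and $F_\lambda$ is supported in the slab $-2/\lambda\le\nu\cdot x\le-1/\lambda$. The $\rho$-neighborhood of a facet not parallel to $\Gamma$ meets each section of $\Omega$ in area $\lesssim\rho$. Another facet parallel to $\Gamma$ stays at a fixed distance from the slab for large $\lambda$. This proves (3.4).

Finally, let $v$ and $B$ be as in (3.5). Choose a cutoff $\chi$ equal to one near $B$ and zero near $\Sigma$. In case (b), $g_\lambda$ vanishes near $\Gamma$, so in both cases $\chi g_\lambda$ is a test function on $\Omega$. By (3.6),
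$$\Phi_\lambda(v)=(-1)^s\int_\Omega Gv\cdot\partial_\xi^sg_\lambda\,dx .$$
If $B\subset\Omega$, then $\int Gv=0$, so we may subtract from $\partial_\xi^sg_\lambda$ its value at the center of $B$. If $B$ meets $\Gamma$, then $\partial_\xi^sg_\lambda$ already vanishes at a point of $B$. In either case the second factor is at most $C_\lambda\rho$ on $B$. In the remaining case $v=0$. □

**Theorem 3.1.** *Assume* (a) *or* (b), *and let $V_h$ be consistent. There are $c_0,\delta_0>0$, depending only on $G$, $s$ and $\Omega$, with the following property. For every $\delta\in(0,\delta_0]$ and $D\ge1$ there is $\epsilon_0>0$, and for every $\epsilon\le\epsilon_0$ there is $h_0>0$, such that*
$$K_0\ge\frac{c_0}{M\delta}\qquad\text{for } h\le h_0 .$$
*This holds for every decomposition of $V_h$ into arbitrary "global" subspaces whose dimensions add up to at most $D$, and further subspaces, of any dimensions, that satisfy* (L1) *with $R=\delta$.*

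**Proof.** We complexify all spaces, which does not change $K_0$. Hidden constants in this proof depend only on $G$, $s$ and $\Omega$. Let $\delta_0=\rho_0/2$. Fix a finite set $\mathcal Z'\subset\mathcal Z$ with at least $D^2/\delta$ elements. Choose $\epsilon_0$ so that $C_\lambda^2\epsilon_0\le1$ for all $\lambda\in\mathcal Z'$.

Apply (3.3) to an $H^s$-orthonormal basis of the sum of the global subspaces, and add the results. By averaging, there is $\lambda\in\mathcal Z'$ such that
$$|\Phi_\lambda(u)|^2\lesssim\frac{\delta}{D}\|u\|_s^2\qquad\text{for all } u \text{ in that sum}. \tag{3.7}$$
Fix $\epsilon\le\epsilon_0$. By consistency and (3.2), for $h\le h_0$ there is $v\in V_h$ so close to $f_\lambda$ that $|\Phi_\lambda(v)|\gtrsim1$ and $\|v\|_a^2\lesssim\epsilon$. Since $\mathcal Z'$ is finite, $h_0$ can be chosen independently of the decomposition. By the definition of $K_0$, we can write $v=\sum v_i$ with
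$$\sum_i\|v_i\|_s^2\lesssim K_0,\qquad\sum_i\|Gv_i\|_0^2\lesssim\epsilon K_0 .$$
We split $\sum_i|\Phi_\lambda(v_i)|$ into three parts and apply the Cauchy–Schwarz inequality to each.

There are at most $D$ nonzero global subspaces. By (3.7), they contribute $\lesssim(\delta K_0)^{1/2}$.

A ball of level $\ell$ that meets $\Sigma$ lies within distance $2\delta2^{-\ell}$ of $\Sigma$. By (L1) and (3.4), the sum of $\|F_\lambda\|_{L^2(B_i\cap\Omega)}^2$ over all such balls is $\lesssim M\sum_\ell\delta2^{-\ell}$. They contribute $\lesssim(M\delta K_0)^{1/2}$.

By (3.5), the other balls contribute at most a constant times
$$C_\lambda\Big(M|\Omega|\sum_\ell\delta^24^{-\ell}\Big)^{1/2}(\epsilon K_0)^{1/2}\lesssim\delta(MK_0)^{1/2}.$$
Hence $1\lesssim|\Phi_\lambda(v)|\lesssim(M\delta K_0)^{1/2}$. □

**Corollary 3.1.** *Under* (a) *or* (b), *every local family of decompositions of a consistent family satisfies*
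$$\lim_{\epsilon\to0}\ \liminf_{h\to0}K_0=\infty .$$

**Proof.** Fix a large $\ell_0$, and regard the subspaces of level less than $\ell_0$ as global. Their number is bounded by (L1) and a volume count. By (L2), their total dimension is then bounded independently of $h$ and $\epsilon$. Apply Theorem 3.1 with $\delta=R2^{-\ell_0}$, and let $\ell_0\to\infty$. □

**Remark 3.1.** Theorem 3.1 also covers two-level Schwarz methods with subdomains of fixed radius $\delta$. Suppose that a coarse space keeps $K_0$ below a fixed constant for all $h$ and $\epsilon$. If $\delta$ is small, its dimension cannot stay bounded. This includes coarse spaces built from local eigenproblems.

## 4. Abstract Convergence Analysis for Pointwise Multilevel Corrections

Put $\mathcal Dv=\big(Gv,(\sqrt\epsilon\,\partial^\gamma v)_{|\gamma|\le s}\big)$, so that $a(u,v)=(\mathcal Du,\mathcal Dv)_0$, and put $h_\ell=2^{-\ell}$. Let $V_i=\operatorname{span}\{\psi_i\}\neq0$ satisfy (L1). We make two assumptions.

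**(B1)** Every $v\in V_h$ can be written as $v=\sum c_i\psi_i$ with $\sum c_i^2\lesssim\|v\|_a^2$.

**(B2)** If $\psi_i$ has level $\ell$, then $\Psi_i=\mathcal D\psi_i$ belongs to $W^{1,\infty}(\Omega)$ and $|\Psi_i|+h_\ell|\nabla\Psi_i|\lesssim h_\ell^{-n/2}$. If $B_i\subset\Omega$, then also $|\int_\Omega\Psi_i|\lesssim h_\ell^{n/2+1}$.

By (B2), $\|\psi_i\|_a\lesssim1$. We divide $\psi_i$ by $\max(1,\|\psi_i\|_a)$, which preserves both assumptions, and set
$$T_iv=a(v,\psi_i)\psi_i. \tag{4.1}$$
Then (2.1) holds with $\omega=1$. Let $\mathcal A=(a(\psi_i,\psi_{i'}))$ be the augmented matrix of this generating system, and let $|\mathcal A|$ be its entrywise absolute value.

**Lemma 4.1.** *The spectral norm of $|\mathcal A|$ is $\lesssim1$.*

**Proof.** Let $i$ and $i'$ have levels $\ell\le\ell'$, and put $\vartheta=h_{\ell'}/h_\ell$. By (B2), $|\mathcal A_{ii'}|\lesssim\vartheta^{n/2}$. If $B_{i'}\subset\Omega$, split $\Psi_i$ into its value at the center of $B_{i'}$ and a remainder. Then (B2) gives $|\mathcal A_{ii'}|\lesssim\vartheta^{n/2+1}$.

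The ball $B_{i'}$ meets $O(1)$ balls of level $\ell$. The ball $B_i$ meets $O(\vartheta^{-n})$ balls of level $\ell'$, and $O(\vartheta^{1-n})$ of them meet $\partial\Omega$. So the block $(\ell,\ell')$ of $|\mathcal A|$ has row sums $\lesssim\vartheta^{1-n/2}$ and column sums $\lesssim\vartheta^{n/2}$. Its norm is $\lesssim\vartheta^{1/2}$, which is summable over $\ell'-\ell$. □

**Theorem 4.1.** *Assume* (L1), (B1) *and* (B2). *Then $\operatorname{cond}(T_{\rm par})\lesssim1$. For every ordering of the subspaces, $\|E\|_a^2\le1-1/K$ with $K\lesssim1$ independent of the ordering.*

**Proof.** With the coefficients of (B1), $\|v\|_a^2=\sum c_i\,a(v,\psi_i)$. The Cauchy–Schwarz inequality and Lemma 4.1 give
$$\|v\|_a^2\lesssim\sum_ia(v,\psi_i)^2=a(T_{\rm par}v,v)\le\|\mathcal A\|\,\|v\|_a^2\lesssim\|v\|_a^2. \tag{4.2}$$
This is the first claim.

For the second, let $u_0=v$, $b_i=a(u_{i-1},\psi_i)$ and $u_i=u_{i-1}-b_i\psi_i$. Since $\|\psi_i\|_a\le1$, we have $\|v\|_a^2-\|Ev\|_a^2\ge\sum b_i^2$. Also,
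$$a(v,\psi_i)=b_i+\sum_{i'<i}\mathcal A_{ii'}b_{i'}.$$
Lemma 4.1 and (4.2) now give $\|v\|_a^2\lesssim\sum b_i^2$. □

## 5. $H(G)$ Systems of Constant Complex Rank

In this section $G$ has constant rank over $\mathbb C$, and $\Omega$ is a contractible Lipschitz polyhedron. The meshes are simplicial, shape regular and quasi-uniform, with $h\le1$. They need not be nested. Constants may depend on $G$, $s$, $\Omega$, the mesh regularity and the polynomial degree.

### 5.1. *Reduction to the de Rham complex*

Let $\mathcal R=\mathbb R[\xi_1,\dots,\xi_n]$ and $\mathfrak m=(\xi_1,\dots,\xi_n)$. We consider bounded complexes $F$ of free $\mathcal R$-modules $F^i$ of finite rank whose basis elements carry integer weights. Each entry of a differential is homogeneous, of degree equal to the target weight minus the source weight.

**Lemma 5.1.** *There is such a complex*
$$\cdots\to F^{-1}=\mathcal R^{m'}\xrightarrow{\ P\ }F^0=\mathcal R^m\xrightarrow{\ G\ }F^1=\mathcal R^{m_1}\to\cdots,$$
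*with weights $-k'$, $0$, $k$ on the displayed terms and $k'\ge1$, and there is an integer $N$ such that multiplication by each $\xi_j^N$ is homotopic to zero on $F$.*

**Proof.** The kernel of $G:\mathcal R^m\to\mathcal R^{m_1}$ is a finitely generated graded module. Choose $k'\ge1$ not less than the degrees of its generators. Let the columns of $P$ be a basis of its part of degree $k'$; possibly $m'=0$. Then a power of $\mathfrak m$ annihilates $\ker G/\operatorname{im}P$. Using Hilbert's syzygy theorem, continue to the left with a finite graded free resolution of $\ker P$. Continue to the right with the transpose of such a resolution of $\ker G^T$.

Localize at a prime $\mathfrak p\ne\mathfrak m$. Then $F_{\mathfrak p}$ is exact in degrees $i\le0$. The minors of $G$ of order $r_G$ have no common complex zero except $0$. By the Nullstellensatz, one of them is a unit in $\mathcal R_{\mathfrak p}$. The larger minors vanish, so $\operatorname{coker}G^T$ is free over $\mathcal R_{\mathfrak p}$. Its resolution therefore splits, and $F_{\mathfrak p}$ is also exact in degrees $i\ge1$.

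A bounded exact complex of free modules is contractible. So the class of the identity in $H^0(\operatorname{Hom}(F,F))$ vanishes at every $\mathfrak p\ne\mathfrak m$, and a power of $\mathfrak m$ annihilates it. □

Let $W$ be the largest absolute value of a weight, and put $L=W+nN$. Let $\mathcal M=\bigoplus_t\mathcal M_t$ be a graded $\mathcal R$-module. We write $F(\mathcal M)_t$ for the complex in which each basis element of weight $w$ is replaced by $\mathcal M_{t+w}$.

**Lemma 5.2.** *Suppose that the complexes*
$$0\to\mathcal M_t\xrightarrow{d}\mathcal M_{t+1}\otimes\Lambda^1\xrightarrow{d}\cdots\xrightarrow{d}\mathcal M_{t+n}\otimes\Lambda^n\to0,\qquad d=\sum_j\xi_j\,dx_j\wedge, \tag{5.1}$$
*are exact for $|t|\le L$. Then $F(\mathcal M)_0$ is exact.*

**Proof.** Let $C^j$ be the tensor product of $F$, $\mathcal M$ and the Koszul complex of $\xi_{j+1},\dots,\xi_n$. Its graded pieces $C^j_t$ satisfy $C^n_t=F(\mathcal M)_t$. We show by induction that $C^j_t$ is exact for $0\le t\le(n-j)N$.

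For $j=0$, it is the total complex of a bounded double complex whose rows are sums of exact complexes (5.1).

For $j\ge1$, $C^{j-1}_t$ is, up to a shift, the mapping cone of $\xi_j:C^j_t\to C^j_{t+1}$. So this map is bijective on cohomology for $0\le t\le(n-j+1)N$. By Lemma 5.1, the composition of $N$ consecutive maps is zero on cohomology. Hence $C^j_t$ is exact for $0\le t\le(n-j)N$. □

### 5.2. *The finite element spaces*

Put $\mu_*=L+n+k+s+2$, and fix integers with
$$r_{n-1}\ge\mu_*+L+n,\qquad r_{j-1}\ge2r_j+L\quad(1\le j<n),\qquad p\ge2r_0+L+1. \tag{5.2}$$
Let $-L\le t\le L+n$. For a simplex $\sigma$ of the mesh, let $I_\sigma$ be the ideal of polynomials on $\mathbb R^n$ that vanish on $\sigma$. If $\dim\sigma<n$, define
$$J_{\sigma,t}=\mathbb P_{p-t}\cap\bigcap_{\tau\subseteq\sigma}I_\tau^{\,r_{\dim\tau}-t+1},$$
where $\tau$ runs over the faces of $\sigma$. For an element $T$, put $J_{T,t}=0$. Let $Q_{\sigma,t}=\mathbb P_{p-t}/J_{\sigma,t}$.

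The superspline space $\mathcal S_t$ consists of the piecewise polynomials $u$ of degree at most $p-t$ such that $u|_T-u|_{T'}\in J_{\sigma,t}$ whenever $\sigma\subseteq T\cap T'$. Equivalently, $u$ is a family of classes $u_\sigma\in Q_{\sigma,t}$ that is compatible under restriction to faces. We have
$$\mathbb P_{p-t}\subset\mathcal S_t\subset C^{\mu_*}(\bar\Omega),\qquad\partial_j\mathcal S_t\subset\mathcal S_{t+1}\quad(t<L+n).$$
Our discretization is $V_h=\mathcal S_0^m$. Note that $P(\nabla)$, also written $P$, maps $\mathcal S_{-k'}^{m'}$ into the kernel $\mathcal N$ of $G$ in $V_h$.

We recall the construction of a local basis (Refs. 1 and 13). On an element $T$, use the barycentric monomials $\lambda^\alpha$, $|\alpha|=p-t$. For a face $\tau$, let $e_\tau(\alpha)$ be the sum of the $\alpha_i$ over the vertices outside $\tau$. For a proper face, $\mathbb P_{p-t}\cap I_\tau^{r+1}$ is spanned by the monomials with $e_\tau(\alpha)>r$.

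Call $\alpha$ *close* to $\tau$ if $\tau=T$ or $e_\tau(\alpha)\le r_{\dim\tau}-t$. We have $e_{\tau\cap\tau'}\le e_\tau+e_{\tau'}$. Therefore, by (5.2), two faces close to $\alpha$ have a nonempty intersection that is also close to $\alpha$. So there is a smallest close face $\sigma(\alpha)$. The monomials with $\sigma(\alpha)\subseteq\sigma$ form a basis of $Q_{\sigma,t}$, and restriction to a face deletes monomials. This gives the extension property:

**(E)** Every compatible family on the proper faces of $\sigma$ extends to $Q_{\sigma,t}$. The extension is unique once the coefficients with $\sigma(\alpha)=\sigma$ are prescribed.

Choose an element $T_\sigma\supseteq\sigma$ for each $\sigma$, and take these coefficients on $T_\sigma$ as degrees of freedom. By (E) and induction on the dimension, they are unisolvent, and those on the faces of $T$ determine $u|_T$. Maximum norms of polynomials on neighboring elements are uniformly equivalent. So the dual basis functions, which we call nodal, are uniformly bounded, and each is supported in the star of its simplex.

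Define $I_hu\in\mathcal S_t$ by applying the degrees of freedom to the $L^2(T_\sigma)$ projections of $u$ onto $\mathbb P_{p-t}$. This is a local projection, stable in $L^2$ and $L^\infty$, and it reproduces polynomials. Let $\Pi_h$ be the $L^2(\Omega)$ projection onto $\mathcal S_t$. For $0\le\mu'\le\mu_*$ and $-\mu_*\le\mu\le\mu'$, we have
$$\|u-\Pi_hu\|_\mu\lesssim h^{\mu'-\mu}\|u\|_{\mu'},\qquad\|u_h\|_{\mu'}\lesssim h^{\mu-\mu'}\|u_h\|_\mu\quad(u_h\in\mathcal S_t). \tag{5.3}$$
For $\mu\ge0$ the first estimate also holds for $I_h$, so $V_h$ is consistent. In that range these are the usual Bramble–Hilbert and inverse estimates. For $\mu<0$, the first follows by duality. The second follows by testing with $u_h(\lambda_0\cdots\lambda_n)^{\mu_*}$ on each element.

### 5.3. *Uniform estimates for the de Rham complex*

Fix $|t|\le L$. Write $\mathcal S\Lambda^j=\mathcal S_{t+j}\otimes\Lambda^j$, and define $J_\sigma\Lambda^j$ and $Q_\sigma\Lambda^j$ in the same way. Let $\mathring Q_\sigma\Lambda^j$ consist of the classes that restrict to zero on all proper faces. All of these are complexes under $d$.

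**Lemma 5.3.** *Let $0\le j<n$, let $f\in\mathcal S\Lambda^{j+1}$ be closed, and let $c$ be a simplicial $j$-cochain with $\int_\sigma f=c(\partial\sigma)$ for all $(j+1)$-simplices $\sigma$. Then $f=du$ for some $u\in\mathcal S\Lambda^j$ with*
$$\|u\|_0^2\lesssim h^2\|f\|_0^2+h^{n-2j}\sum_{\dim\sigma=j}|c(\sigma)|^2 .$$

**Proof.** *Step 1. The cohomology of $Q_\sigma\Lambda$ is $\mathbb R$, in degree zero.* For an element, this is the polynomial Poincaré lemma. Otherwise it suffices to show that $J_\sigma\Lambda$ is exact. Take affine coordinates $(x,y)$ in which the affine hull of $\sigma$ is $\{y=0\}$. Let $\phi_\theta(x,y)=(x,\theta y)$, let $\iota$ be contraction with $y\cdot\partial_y$, and put
$$\mathsf Hg=\int_0^1\iota\,\phi_\theta^*g\,\frac{d\theta}\theta .$$
For $\tau\subseteq\sigma$, the pullback preserves $I_\tau$, and the components of $y$ lie in $I_\tau$. So $\mathsf H$ maps $J_\sigma\Lambda^i$ into $J_\sigma\Lambda^{i-1}$. On these spaces $\phi_0^*=0$, and hence $d\mathsf H+\mathsf Hd$ is the identity.

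*Step 2. The cohomology of $\mathring Q_\sigma\Lambda$ vanishes outside degree $\dim\sigma$, where $\int_\sigma$ identifies it with $\mathbb R$.* We use induction on $\dim\sigma$. On any simplicial subcomplex, integration is a cochain map from compatible families to simplicial cochains. By (E), adding one simplex $\tau$ gives a short exact sequence with kernel $\mathring Q_\tau\Lambda$. Build $\partial\sigma$ in order of increasing dimension. The induction hypothesis and the five lemma show that integration is an isomorphism on cohomology for $\partial\sigma$. By Step 1 it is also one for the closed simplex $\sigma$. Another application of the five lemma proves the claim.

*Step 3. Construction of $u$.* In order of increasing dimension, we construct $u_\sigma$ with $du_\sigma=f_\sigma$, and with $\int_\sigma u_\sigma=c(\sigma)$ when $\dim\sigma=j$. Let $\tilde u$ extend the classes already found on the proper faces of $\sigma$. Then $f_\sigma-d\tilde u$ is a closed element of $\mathring Q_\sigma\Lambda^{j+1}$. If $\dim\sigma=j+1$, its integral vanishes by Stokes' theorem. By Step 2 it is the differential of an element of $\mathring Q_\sigma\Lambda^j$, which we add to $\tilde u$. If $\dim\sigma=j$, we also add a closed element of $\mathring Q_\sigma\Lambda^j$ to adjust the integral.

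All the spaces are affine invariant, so these operations can be carried out by fixed linear maps on a reference simplex. Scaling gives
$$\|u\|_{L^\infty(T)}\lesssim h\max_{T'\cap T\ne\emptyset}\|f\|_{L^\infty(T')}+h^{-j}\max_{\sigma\subseteq T,\ \dim\sigma=j}|c(\sigma)| .$$
Squaring and summing over $T$ proves the estimate. □

We use the following results of Costabel and McIntosh (Ref. 8). On a bounded Lipschitz domain there are operators $\mathsf R$ and $\mathsf K$ on differential forms with $d\mathsf R+\mathsf Rd=I-\mathsf K$. For all $\mu$ and $\mu'$, $\mathsf R$ is bounded from $H^\mu(\Omega)$ to $H^{\mu+1}(\Omega)$, and $\mathsf K$ is bounded from $H^\mu(\Omega)$ to $H^{\mu'}(\Omega)$. The cohomology spaces of the Sobolev de Rham complexes have the Betti numbers of $\Omega$ as their dimensions.

Since $\Omega$ is contractible, $d$ has a bounded right inverse $\mathsf S:H^{\mu_*}\to H^{\mu_*+1}$ on closed forms of positive degree. For such forms, $Z=\mathsf R+\mathsf S\mathsf K$ satisfies
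$$dZf=f,\qquad\|Zf\|_{\mu+1}\lesssim\|f\|_\mu\quad(|\mu|\le\mu_*). \tag{5.4}$$

**Lemma 5.4.** *For every closed $f\in\mathcal S\Lambda^{j+1}$, $0\le j<n$, there is $u_h\in\mathcal S\Lambda^j$ with $du_h=f$ and $\|u_h\|_{\mu+1}\lesssim\|f\|_\mu$, simultaneously for all $|\mu|\le\mu_*-2$.*

**Proof.** Let $u=Zf$ and $g=u-I_hu$. By (5.4) and (5.3), $\|u\|_{\mu_*}\lesssim h^{\mu+1-\mu_*}\|f\|_\mu$. Therefore
$$\|g\|_{\mu'}\lesssim h^{\mu+1-\mu'}\|f\|_\mu,\qquad0\le\mu'\le\mu_*. \tag{5.5}$$
The form $dg=f-dI_hu$ is a closed element of $\mathcal S\Lambda^{j+1}$. Apply Lemma 5.3 to it, with $c(\sigma)=\int_\sigma g$. By the scaled Sobolev inequality,
$$h^{n-2j}\sum_\sigma|c(\sigma)|^2\lesssim\sum_{\mu'=0}^nh^{2\mu'}\|g\|_{\mu'}^2 .$$
We obtain $u_1\in\mathcal S\Lambda^j$ with $du_1=dg$ and $\|u_1\|_0\lesssim h^{\mu+1}\|f\|_\mu$. By the inverse estimate, the closed form $g_1=g-u_1$ also satisfies (5.5).

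If $j=0$, then $g_1$ is constant. So $u\in\mathcal S\Lambda^0$, and we take $u_h=u$.

If $j\ge1$, let $\chi=Zg_1$ and $u_h=I_hu+u_1+d\Pi_h\chi$. Then $u-u_h=d(\chi-\Pi_h\chi)$, so $du_h=f$, and
$$\|u-u_h\|_{\mu+1}\lesssim h^{\mu_*-\mu-2}\|\chi\|_{\mu_*}\lesssim h^{\mu_*-\mu-2}\|g_1\|_{\mu_*-1}\lesssim\|f\|_\mu .$$
Together with (5.4), this proves the bound. The construction does not depend on $\mu$. □

### 5.4. *A discrete regular decomposition*

**Lemma 5.5.** *Every $v\in V_h$ can be written as $v=z+P\varphi+q$, with $z\in V_h$, $\varphi\in\mathcal S_{-k'}^{m'}$, $q\in\mathbb P_p^m$ and $Gq=0$, in such a way that*
$$\|z\|_k^2+\epsilon\big(\|z\|_s^2+\|\varphi\|_{s+k'}^2+\|q\|_s^2\big)\lesssim\|v\|_a^2. \tag{5.6}$$
*If $Gv=0$, one may take $z=0$.*

**Proof.** We obtain uniform constants by applying Lemma 5.2 to bounded sequences. Take any sequence of admissible meshes and any sequence of pairs $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Give $\mathcal S_t$ the norm
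$$|u|_t=\alpha\|u\|_{k-t}+\beta\|u\|_{s-t}.$$
For $-L\le t\le L+n$, let $\widetilde{\mathcal M}_t$ be the space of sequences of functions in $\mathcal S_t$, one for each mesh, that are bounded in these norms. Let $\mathcal P_t$ be the subspace of sequences of global polynomials. Set both spaces to zero for all other $t$. They form graded $\mathcal R$-modules, with $\xi_j$ acting as $\partial_j$, and as zero on the top degree.

Let $|t|\le L$. By Lemma 5.4, the only cohomology of (5.1) for $\widetilde{\mathcal M}$ is the space of bounded sequences of constants, in degree zero. The same holds for $\mathcal P$, since the norms are uniformly equivalent on polynomials. So (5.1) is exact for $\mathcal M=\widetilde{\mathcal M}/\mathcal P$. By Lemma 5.2, $F(\mathcal M)_0$ is exact.

Consider a sequence $v\in V_h$ with $|Gv|_k$ bounded. Exactness at $F^1$ gives $Gv=Gz+\pi$, with $|z|_0$ bounded and $\pi$ a bounded sequence of polynomials. Restricting $\pi=G(v-z)$ to one element shows that $\pi\in G\mathbb P_p^m$. So $\pi$ can be absorbed into $Gz$ by adding a bounded sequence of polynomials to $z$.

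It follows that, uniformly in the mesh and in $\alpha,\beta$, every $v\in V_h$ admits $z\in V_h$ with
$$Gz=Gv,\qquad\alpha\|z\|_k+\beta\|z\|_s\lesssim\alpha\|Gv\|_0+\beta\|Gv\|_{s-k}. \tag{5.7}$$
Otherwise there would be a sequence with $|Gv|_k=1$ for which the least possible $|z|_0$ tends to infinity, which we have just excluded.

In the same way, exactness at $F^0$ with $(\alpha,\beta)=(0,1)$ shows that every $v_0\in\mathcal N$ has the form
$$v_0=P\varphi+q,\qquad\|\varphi\|_{s+k'}+\|q\|_s\lesssim\|v_0\|_s, \tag{5.8}$$
with $q\in\mathbb P_p^m$. Here $Gq=0$ because $GP=0$.

Now apply (5.7) with $\beta/\alpha=\sqrt\epsilon$, and use $\|Gv\|_{s-k}\lesssim\|v\|_s$. Then apply (5.8) to $v_0=v-z$. □

**Remark 5.1.** The discrete kernel approximates smooth kernel fields, so robustness is not obtained through locking. Indeed, let $u$ be smooth with $Gu=0$, and apply (5.7) to $v=I_hu$ with $\alpha=\beta$. This gives $\operatorname{dist}_{H^s}(u,\mathcal N)\lesssim\|u-I_hu\|_{\max(k,s)}$.

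### 5.5. *The multilevel method*

Choose $J$ with $2^{-J-1}<h\le2^{-J}$. For $t=0$ and $t=-k'$, let $\mathcal B_t\subset\mathcal S_t$ consist of the following functions:

- the nodal basis functions, which are given level $J$;
- for $0\le\ell\le J$, the images under $I_h$ of the tensor product cardinal B-splines of degree $\mu_*$ on the grid $h_\ell\mathbb Z^n$ whose supports meet $\Omega$. These are given level $\ell$.

By the locality, stability and polynomial reproduction of $I_h$, the system $\mathcal B_t$ satisfies (L1), and its members $b$ of level $\ell$ satisfy
$$|\partial^\gamma b|\lesssim h_\ell^{-|\gamma|},\qquad|\gamma|\le\mu_*. \tag{5.9}$$
The next lemma is a form of the BPX decomposition (Ref. 5).

**Lemma 5.6.** *Every $u\in\mathcal S_t$ has an expansion $u=\sum_{b\in\mathcal B_t}c_bb$ with $\sum_bh_{\ell(b)}^{n-2\mu}c_b^2\lesssim\|u\|_\mu^2$, simultaneously for $0\le\mu\le\mu_*$.*

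**Proof.** Let $U$ be the Stein extension of $u$ to $\mathbb R^n$. Let $\mathsf Q_\ell$ be the $L^2(\mathbb R^n)$ projection onto the splines of level $\ell$, with $\mathsf Q_{-1}=0$. For $0\le\mu\le\mu_*$, the classical multilevel estimate for splines of degree $\mu_*$ (Refs. 16 and 17) states that
$$\sum_{\ell\ge0}h_\ell^{-2\mu}\|(\mathsf Q_\ell-\mathsf Q_{\ell-1})U\|_{L^2(\mathbb R^n)}^2\lesssim\|U\|_{H^\mu(\mathbb R^n)}^2\lesssim\|u\|_\mu^2 .$$
In particular, $\|U-\mathsf Q_JU\|_{L^2}\lesssim h^\mu\|u\|_\mu$. Since $I_hu=u$,
$$u=I_h(U-\mathsf Q_JU)+\sum_{\ell=0}^JI_h(\mathsf Q_\ell-\mathsf Q_{\ell-1})U .$$
Expand the first term in the nodal basis and each $(\mathsf Q_\ell-\mathsf Q_{\ell-1})U$ in B-splines. The $L^2$ stability of $I_h$ and of these bases gives the bound. □

Let $\mathbf e$ run over the coordinate vectors, and let $\ell$ be the level of $b$. We take as the $\psi_i$ the nonzero functions among
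$$\frac{b\,\mathbf e}{(h_\ell^{n-2k}+\epsilon h_\ell^{n-2s})^{1/2}}\ \ (b\in\mathcal B_0),\qquad\frac{P(b\,\mathbf e)}{(\epsilon h_\ell^{n-2s-2k'})^{1/2}}\ \ (b\in\mathcal B_{-k'}),\qquad\frac{q}{\sqrt\epsilon}. \tag{5.10}$$
Here $q$ runs over a fixed basis of $\mathbb P_p^m\cap\mathcal N$ and has level zero.

**Theorem 5.1.** *Let $G$ have constant rank over $\mathbb C$, and let $\Omega$ be a contractible Lipschitz polyhedron. Let $V_h=\mathcal S_0^m$ be defined by (5.2) on shape regular, quasi-uniform simplicial meshes. Then $V_h$ is consistent. The one dimensional spaces spanned by (5.10) do not depend on $\epsilon$, and they form a local decomposition that satisfies* (A1). *With the normalization and subspace solvers of Sec. 4,*
$$\operatorname{cond}(T_{\rm par})\le K,\qquad\|E\|_a^2\le1-\frac1K,$$
*where $K$ is independent of $h$, of $\epsilon\in(0,1]$ and of the ordering. One parallel iteration, or one successive iteration ordered by levels, costs $O(\dim V_h)$ operations.*

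**Proof.** Consistency and (L1) were noted above, and (L2) is trivial.

Decompose $v$ by Lemma 5.5. Apply Lemma 5.6 to the components of $z$ with $\mu=k$ and $\mu=s$, and to those of $\varphi$ with $\mu=s+k'$. The squares of the resulting coefficients in (5.10) add up to at most a constant times the left side of (5.6). This is (B1). If $Gv=0$, only the second and third groups in (5.10) are used, which proves (A1).

The pointwise bounds in (B2) follow from (5.9) and $GP=0$. Suppose that $B_i\subset\Omega$. In the second group, every component of $\mathcal D\psi_i$ is a sum of derivatives of compactly supported functions, because $k'\ge1$. Its integral therefore vanishes. In the first group, the only exception is the component $\sqrt\epsilon\,\psi_i$, whose integral is $O(h_\ell^{n/2+k})$ with $k\ge1$. In the third group $h_\ell=1$, and (B2) is immediate. Theorem 4.1 now gives both bounds.

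For the cost, the B-spline refinement relation expresses the functions of level $\ell$ by boundedly many of level $\ell+1$. On level $J$, both $I_h$ and $P$ are sparse matrices. The Galerkin matrix of level $\ell$ has $O(2^{n\ell})$ nonzero entries. The usual BPX and V-cycle recursions thus take $O(\sum_{\ell\le J}2^{n\ell})=O(\dim V_h)$ operations. Each of the finitely many polynomial corrections costs $O(\dim V_h)$ as well. □

This completes the proof of Theorem 2.1.

## 6. Conclusions

For homogeneous constant coefficient operators with natural boundary conditions, a rank condition on the complex symbol decides whether robust local subspace correction is possible on all convex polyhedra. If the condition holds, one construction yields (A1) and convergence uniform in $h$ and $\epsilon$, for every order and in every dimension. If it fails, then on the domains of Sec. 3 no choice of consistent conforming discretization, local subspaces or ordering restores robustness.

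Several questions remain open. The degree in (5.2) is far larger than that of the known elements for grad, curl and div, and we have not tried to minimize it. Essential boundary conditions need a different criterion, as the Laplacian on $H^2_0$ shows. Finally, the lower bound does not apply to semi-coarsening, to line smoothers, or to cycles such as the W-cycle that visit coarse levels an unbounded number of times.
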